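\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vep}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
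\allowdisplaybreaks

\begin{document}

\title[Conditional Mean Dependence in High Dimensions]{Conditional Mean Independence, Sobol' Indices, and Variable Screening: Exact Minimax Rates in the Covariate and Response Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how difficult it is to detect, measure, and locate the dependence of the mean of a bounded $p$-dimensional response on $d$ covariates. The covariates are uniform on the cube, the regression function is Lipschitz for the maximum norm, and no sparsity is assumed. For $n$ observations, every $p$, and every $d\le e^{\sqrt n}$, the smallest detectable Sobol' index is, up to universal constants,
\[
\min\Big\{1,\ \frac{n^{-4/(d+4)}}{\ell}\log\Big(1+\frac{\min\{d,p\}}{\ell}\Big)\Big\},\qquad \ell=\min\{d,\log n\}.
\]
The same quantity, plus $n^{-1/2}$, is the minimax error for estimating all $2^d$ closed Sobol' indices at once. It is also the minimax loss of variable screening. Thus the cost of additional covariates stops growing at $d=\max\{p,\log n\}$, and consistency is possible exactly when $\min\{d,p\}=n^{o(1)}$. For a scalar response and $d\ge\log n$ the rate is $1/\log^2n$, whereas no test based on a covariate graph is uniformly consistent once $d$ is a power of $n$. For $p\le\log n\le d$ we also find the exact cost of an unknown dependent design with bounded density.
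\end{abstract}

\maketitle

\section{Introduction}

A regression analysis of a response $Y\in\R^p$ on covariates $X\in\R^d$ often begins with three questions. Does the mean of $Y$ depend on $X$? How much of the variation of $Y$ does $X$ explain? Which covariates can be discarded? All three are questions about the closed Sobol' indices in their trace form \cite{gjkl},
\begin{align}\label{eq:eta}
\eta_S=\frac{\theta_S}{\sigma^2},\qquad \theta_S=\E\big|\E[Y\mid X_S]-\E Y\big|^2,\qquad \sigma^2=\E|Y-\E Y|^2,\qquad S\subseteq[d].
\end{align}
Here $|\cdot|$ is the Euclidean norm, and we drop the subscript when $S=[d]$. The first question asks whether $\eta=0$, the second for the value of $\eta$, and the third for a small set $S$ with $\eta_S$ close to $\eta$.

Chatterjee, Niu, and Bhattacharya \cite{cnb} recently treated the three questions with a single nearest neighbor statistic, in the line of \cite{ac,dglw}, allowing both $X$ and $Y$ to be multivariate. Under a Lipschitz condition their estimation error is $n^{-1/2}+n^{-1/d}$, up to logarithms and dimension-dependent constants. They attribute the deterioration with $d$ to the nonparametric nature of the procedure. Their screening guarantee rests on a gap condition, which forces the regression function to depend on a bounded number of covariates. In fixed dimension, the optimal exponents for such testing and estimation problems are classical \cite{is,laurent,robins}; see \cite{pcm} for tests with confounders. In growing dimension, most of the theory assumes sparsity or additivity \cite{cd,yt}.

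These results do not say how the difficulty of the three problems really depends on $d$ and $p$. The bound $n^{-1/d}$ is uninformative once $d\ge\log n$, which already holds in the experiments of \cite{cnb} with $n=250$ and $d=10$. The response dimension does not appear in the exponent at all. In this paper we find the minimax rates jointly in $(n,d,p)$, with constants that depend on none of them.

\subsection{Summary of Results}

Put $\ell=\min\{d,\log n\}$, $m=\min\{d,p\}$, and
\begin{align}\label{eq:rate}
r=r_{n,d,p}=\min\Big\{1,\ \frac{n^{-4/(d+4)}}{\ell}\log\Big(1+\frac m\ell\Big)\Big\}.
\end{align}
This formula has three regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Regime & Order of $r$\\
\midrule
$d\le\log n$ & $m\,d^{-2}\,n^{-4/(d+4)}$\\
$p\le\log n\le d$ & $p/\log^2 n$\\
$\log n\le m$ & $\min\{1,\ \log(1+m/\log n)/\log n\}$\\
\bottomrule
\end{tabular}
\end{center}
For independent uniform covariates, a regression function that is Lipschitz for the maximum norm, and $d\le e^{\sqrt n}$, we prove the following.

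\begin{itemize}
\item The minimax error for estimating $\eta$ is of order $r+n^{-1/2}$. All the indices $\eta_S$ can be estimated simultaneously at this rate (Theorem \ref{thm:est}).
\item The minimax separation for testing $\eta=0$ is of order $r$ (Theorem \ref{thm:test}).
\item One can select $n^{1/8}$ covariates and lose only $O(r)$ of the index, with no sparsity or gap condition. Keeping up to half of the covariates does not improve the order of the loss (Theorem \ref{thm:screen}).
\item For $p=1$ and $d\ge\log n$, we find the best separation attainable by a statistic built on any weighted graph of the covariates. It does not tend to zero when $d$ is a power of $n$ (Theorem \ref{thm:graph}).
\end{itemize}
Hence exponentially many covariates cost no more than $\max\{p,\log n\}$ of them. Beyond that point it is the response dimension that limits inference.

We also allow dependent covariates with an unknown density bounded by $\Lambda$. For $p\le\log n\le d$, the rate for all three problems is then $\min\{1,(p+\log^2\Lambda)/\log^2n\}$ (Theorem \ref{thm:dep}).

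These are statements about information. The procedure that attains the rates in high dimension searches a large dictionary and does not run in polynomial time. All proofs are in the Appendix.

\section{Lipschitz Models and Their Metric Entropy}

\subsection{The Model}

Let $\cG_{d,p}$ be the set of functions $g:[0,1]^d\to\R^p$ with
\[
|g(x)|\le1\quad\text{and}\quad |g(x)-g(x')|\le\|x-x'\|_\infty\qquad\text{for all }x,x'.
\]
Write $\|g\|_q=(\int|g|^q)^{1/q}$, and let $E_Sg$ be the result of integrating out the coordinates outside $S$. Let $\cP(\Lambda)$ be the set of laws of $(Y,X)$ that satisfy the following.

\begin{assumption}\label{ass}
$(1)$ $|Y|\le1$ and $\sigma^2\ge1/4$. $(2)$ $\E[Y\mid X]=g(X)$ for some $g\in\cG_{d,p}$. $(3)$ $X$ has a density on $[0,1]^d$ bounded by $\Lambda$.
\end{assumption}

For $\Lambda=1$ the covariates are independent and uniform. This is the usual setting of sensitivity analysis, after each input is transformed by its distribution function. The noise may depend on $X$ in any way.

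Throughout, the data are $n$ i.i.d.\ copies $(Y_u,X_u)$, the sample size exceeds a universal constant, and $d\le e^{\sqrt n}$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal.

\begin{remark}
In fixed dimension the choice of norm on the cube only affects constants, but in growing dimension it is part of the model. For $p=1$ our condition says $\sum_j|\partial_jg|\le1$. The class is closed under averages, maxima, and minima of any number of functions. Its members can depend on every covariate, through interactions of every order, and the covariates that matter can change from point to point.
\end{remark}

\subsection{Entropy and Approximation by Few Variables}

The high-dimensional upper bounds rest on the following result.

\begin{theorem}\label{thm:entropy}
Let $\vep\in(0,1]$ and $q\ge2$. Put $\Psi=(q+\sqrt p)/\vep$. If $q=2$, one may instead put $\Psi=\vep^{-2}\log(1+\vep\sqrt p)$. There is a universal constant $C_\star$ such that, for every $d$:
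\begin{enumerate}
\item[$(1)$] $\cG_{d,p}$ contains an $\vep$-net $\cN$ for $\|\cdot\|_q$ with $\log|\cN|\le e^{C_\star\Psi}\log(2d)$.
\item[$(2)$] Every $g\in\cG_{d,p}$ has a set $J(g)\subseteq[d]$ with $|J(g)|\le e^{C_\star\Psi}$ and $\|g-E_{J(g)}g\|_q\le2\vep$.
\end{enumerate}
\end{theorem}

The proof is given in Appendices \ref{app:cube} and \ref{app:entropy}. It has three steps.
\begin{itemize}
\item[(1)] For a random function on a product space, consider the approximation error as a function of the logarithm of the description length. We show that the area under this curve is subadditive over the two factors, up to a logarithmic term (Lemma \ref{lem:product}).
\item[(2)] Splitting the coordinates in half repeatedly gives an entropy bound for scalar functions on the discrete cube, in terms of their $L^1$ and $L^2$ influences (Proposition \ref{prop:cube}). A randomization extends it to vector-valued functions of small support (Lemma \ref{lem:vector}).
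\item[(3)] We apply this bound to the level sets of a difference of two Lipschitz functions, and so cover each ball of $\cG_{d,p}$ by few smaller balls.
\end{itemize}

\subsection{Connections to Earlier Work}

Austin \cite{austin} proved that a scalar function that is Lipschitz for the maximum norm is close in $L^1$ to a function of boundedly many coordinates. This is a continuous analogue of Friedgut's theorem \cite{friedgut}, and it is the qualitative form of part (2) for $p=1$. It already implies that some dimension-free rate exists for a scalar response, but it does not identify the rate.

Kelman, Kindler, Lifshitz, Minzer, and Safra \cite{kklms} showed that a Boolean function of total influence $k$ is concentrated on $e^{O(k\log k)}$ Fourier coefficients. Removing the logarithm is essentially the conjecture of Friedgut and Kalai \cite{fk}. Exact rates do not tolerate that logarithm, so we bound metric entropy directly and make no claim about Fourier concentration. As in \cite{kklms}, our induction uses random partitions of the coordinates.

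On the statistical side, Biau \cite{biau} obtains logarithmic rates for monotone regression on $\{0,1\}^d$ under an influence constraint. Bizeul and Klartag \cite{bk} obtain the rate $\log d/\log n$ for scalar regression under a Euclidean Lipschitz condition and Gaussian design. Like theirs, our lower bound uses random functions of high degree.

\section{Estimating Sobol' Indices: Two Estimators and the Minimax Rate}\label{sec:est}

The first estimator is a projection $U$-statistic in the style of \cite{laurent}. It can be viewed as a statistic on a weighted graph of the covariates. Let $\{\phi_\xi:\xi\in\mathbb Z_{\ge0}^d\}$ be the orthonormal basis with $\phi_\xi(x)\propto\prod_j\cos(\pi\xi_jx_j)$. For $h\in(0,1]$ and $\tau>0$, put
\[
\omega(\xi)=\sum_{j=1}^d\log(1+h^2\xi_j^2),\qquad \Xi=\{\xi:\omega(\xi)<\tau\},
\]
and define
\begin{align}\label{eq:graph}
\hat\theta_S^{\rm gr}=\frac1{n(n-1)}\sum_{u\ne v}Y_u^\top Y_v\sum_{\xi\in\Xi\setminus\{0\}:\ {\rm supp}\,\xi\subseteq S}\phi_\xi(X_u)\phi_\xi(X_v).
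\end{align}

The second estimator selects variables using the responses. With $\cN$ and $J(\cdot)$ from Theorem \ref{thm:entropy}, form the dictionary $\cD=\{E_Sf:f\in\cN,\ S\subseteq J(f)\}$. Let $\cD_S$ consist of its members that depend only on $x_S$. Define
\begin{align}\label{eq:dict}
Q_n(\psi)=\frac1n\sum_{u=1}^n\big(2Y_u^\top\psi(X_u)-|\psi(X_u)|^2\big),\qquad
\hat\theta_S^{\rm dic}=\max_{\psi\in\cD_S}Q_n(\psi)-|\bar Y|^2 .
\end{align}
In both cases $\hat\eta_S=\hat\theta_S/\hat\sigma^2$, where $\hat\sigma^2=\max\{1/4,\ n^{-1}\sum_u|Y_u-\bar Y|^2\}$.

\begin{theorem}\label{thm:est}
With infima over all estimators,
\[
\inf_{\hat\eta}\sup_{\cP(1)}\E|\hat\eta-\eta|\ \asymp\ \inf_{(\hat\eta_S)}\sup_{\cP(1)}\E\max_{S\subseteq[d]}|\hat\eta_S-\eta_S|\ \asymp\ r_{n,d,p}+n^{-1/2}.
\]
\end{theorem}

The upper bound is proved in Appendix \ref{app:upper}. It uses \eqref{eq:graph} when $d\le(\log n)/100$ or $p>d$, and \eqref{eq:dict} otherwise. The lower bound is proved in Appendix \ref{app:lower}.

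\begin{remark}
The second-order index of two disjoint blocks $S,S'$, studied in \cite[Section 6]{cnb}, equals $\eta_{S\cup S'}-\eta_S-\eta_{S'}$. The upper bound therefore holds for these interaction indices too, simultaneously over all pairs of blocks.
\end{remark}

\section{Testing Conditional Mean Independence}

Let $\mathfrak T_n(\Lambda)$ be the infimum of those $\rho\in(0,1]$ for which some test $\varphi$ satisfies
\[
\sup_{P\in\cP(\Lambda):\ \eta=0}\E\varphi+\sup_{P\in\cP(\Lambda):\ \eta>\rho}\E(1-\varphi)\le\tfrac14 .
\]
A supremum over the empty set is zero.

\begin{theorem}\label{thm:test}
$\mathfrak T_n(1)\asymp r_{n,d,p}$.
\end{theorem}

The proof is in Appendices \ref{app:upper} and \ref{app:lower}. One may ask whether a better graph could replace the search in \eqref{eq:dict}. Call $\varphi$ a \emph{graph test} if it rejects exactly when
\[
\sum_{u\ne v}w_{uv}Y_u^\top Y_v\notin[t_-,t_+],
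\]
where the weights $w_{uv}$ and the thresholds $t_\pm$ are arbitrary measurable functions of $X_1,\dots,X_n$. The numerator of the statistic in \cite{cnb} has this form for every metric and every number of neighbors. So do \eqref{eq:graph} and the unbiased sample martingale difference divergence (cf.\ \cite{sz}). Let $\mathfrak T_n^{\rm gr}$ be defined like $\mathfrak T_n(1)$, using graph tests only.

\begin{theorem}\label{thm:graph}
If $p=1$ and $d\ge\log n$, then
\[
\mathfrak T_n^{\rm gr}\asymp\min\Big\{1,\ \frac{\log^2(1+d/\log n)}{\log^2n}\Big\}.
\]
\end{theorem}

The proof is given in Appendix \ref{app:graph}. In this range $\mathfrak T_n(1)\asymp1/\log^2n$, so graph tests are optimal only when $d\lesssim\log n$.

\section{Variable Screening without Sparsity}

In our model there may be no proper subset $S$ with $\E[Y\mid X_S]=\E[Y\mid X]$. We therefore score a selected set by the explained variance that it gives up,
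\[
\eta-\eta_S=\sigma^{-2}\,\E\big|\E[Y\mid X]-\E[Y\mid X_S]\big|^2 .
\]
Define $\mathfrak S_n(s,\Lambda)=\inf_{\hat S}\sup_{\cP(\Lambda)}\E(\eta-\eta_{\hat S})$, where the infimum is over all selection rules with $|\hat S|\le s$. Our rule takes a maximizer $\hat\psi$ of $Q_n$ over $\cD$ and returns the set $\hat S$ of variables on which $\hat\psi$ depends.

\begin{theorem}\label{thm:screen}
If $n^{1/8}\le s\le d/2$, then $\mathfrak S_n(s,1)\asymp r_{n,d,p}$.
\end{theorem}

The proof is in Appendices \ref{app:upper} and \ref{app:lower}.

\begin{remark}
The guarantees for forward selection in \cite{ac,cnb} assume that every insufficient set can be improved by a fixed amount by adding one variable. This excludes pure interactions such as $(X_1-\frac12)(X_2-\frac12)$. Theorem \ref{thm:screen} needs no such condition. In exchange, it yields approximate sufficiency and it restricts the design.
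\end{remark}

\section{Dependent Covariates}

The dictionary in \eqref{eq:dict} does not use the law of $X$. Since Theorem \ref{thm:entropy} controls high moments of the approximation error, the same procedure tolerates a large unknown density.

\begin{theorem}\label{thm:dep}
Let $p\le\log n\le d$ and $\Lambda\ge1$. Then
\[
\inf_{\hat\eta}\sup_{\cP(\Lambda)}\E|\hat\eta-\eta|\ \asymp\ \mathfrak T_n(\Lambda)\ \asymp\ \min\Big\{1,\ \frac{p+\log^2\Lambda}{\log^2n}\Big\}.
\]
If $n^{1/8}\le s\le d/2$, then $\mathfrak S_n(s,\Lambda)$ has the same order.
\end{theorem}

The proof is in Appendices \ref{app:upper} and \ref{app:lower}. In this range, uniform consistency holds if and only if $\Lambda=n^{o(1)}$. We do not determine the exact dependence on $\Lambda$ when $p>\log n$ or $d<\log n$.

\appendix

\section{An Entropy Bound on the Discrete Cube}\label{app:cube}

Give $\{\pm1\}^N$ the uniform measure. For $f:\{\pm1\}^N\to\R^p$ let $D_if(x)=(f(x)-f(x^{(i)}))/2$, where $x^{(i)}$ is $x$ with coordinate $i$ flipped. Put
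\[
I_1(f)=\sum_i\|D_if\|_1,\qquad I_2(f)=\sum_i\|D_if\|_2^2,\qquad\lambda_N=1+\log N .
\]
We write $\hat f(S)$ for the Fourier--Walsh coefficients, so that $I_2(f)=\sum_S|S||\hat f(S)|^2$. Entropies are in nats.

\begin{proposition}\label{prop:cube}
For $k,R\ge1$, let $\cB(k,R)$ be the set of $f:\{\pm1\}^N\to[-1,1]$ with $I_2(f)\le k$ and $I_1(f)\le Rk$. If $\delta\in(0,1)$ and $\cF\subseteq\cB(k,R)$ is $\delta$-separated in $L^2$, then $\log|\cF|\le(2R)^{C_\delta k}\lambda_N$, where $C_\delta$ depends only on $\delta$.
\end{proposition}

A \emph{source} is a pair $(F,W)$ of finitely valued random variables, where $F$ is a random $[-1,1]$-valued function and $W$ is side information. Define
\[
\Delta_{F|W}(b)=\inf\big\{\E\|F-\E[F\mid M,W]\|_2^2:\ H(M\mid W)\le b\big\}.
\]
The infimum is over finitely valued, possibly randomized, messages $M$. This function is nonincreasing and at most $1$. It is bounded above by the error of any decoder based on an admissible $M$ and on $W$.

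\begin{lemma}\label{lem:product}
Let $(F,W)$ be a source on a product of two finite sets with the uniform measure. Let $\mathsf x,\mathsf y$ be uniform on the two factors and independent of $(F,W)$. For every integer $T\ge2$,
\[
\sum_{c=0}^{T-1}\Delta_{F|W}(4T2^c)\le\sum_{a=0}^{T-1}\Delta_{F(\cdot,\mathsf y)|W,\mathsf y}(2^a)+\sum_{b=0}^{T-1}\Delta_{F(\mathsf x,\cdot)|W,\mathsf x}(2^b)+C\log T .
\]
\end{lemma}

Fix $R$ and put $\rho=\log_2(2R)$. For a positive integer $k$, let $\cS(k)$ be the class of sources, on cubes of any dimension $N$, that satisfy
\begin{align}\label{eq:class}
\E I_1(F)\le Rk,\qquad \E\sum_S(1+1/k)^{|S|}\hat F(S)^2\le1 .
\end{align}

\begin{lemma}\label{lem:reduce}
There is a universal $C_0\ge2$ such that the following hold for $(F,W)\in\cS(k)$ and $T=\lceil C_0\rho k^4\rceil$.
\begin{enumerate}
\item[$(1)$] $\sum_{a\ge T}\Delta_{F|W}(2^a\lambda_N)\le C\rho$.
\item[$(2)$] There is a source $(F^*,W)\in\cS(k)$, on a cube of dimension $\nu$ with $\lambda_\nu\le CT^2$, such that $\Delta_{F|W}(CT^4b\lambda_N)\le\Delta_{F^*|W}(b)+C/T$ for all $b\ge1$.
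\end{enumerate}
\end{lemma}

We first deduce the proposition and then prove the two lemmas.

\subsection{Proof of Proposition \ref{prop:cube}}

Let $\Phi(k)$ be the supremum of $\sum_{a\ge0}\Delta_{F|W}(2^a\lambda_N)$ over $\cS(k)$. Lemma \ref{lem:reduce}(1) gives $\Phi(1)\le C\rho$. We claim that, for even $k$,
\begin{align}\label{eq:rec}
\Phi(k)\le2\Phi(k/2)+C(\rho+\log k).
\end{align}

Take $(F,W)\in\cS(k)$, and take $T,F^*,\nu$ from Lemma \ref{lem:reduce}. Let $B$ be an independent uniform subset of $[\nu]$, and put $\bar F(x,y)=F^*(x_B,y_{B^c})$ for $x,y\in\{\pm1\}^\nu$. Then
\[
\Delta_{F^*|W}(b+2)\le\Delta_{F^*|W,B}(b)=\Delta_{\bar F|W,B}(b).
\]
The equality holds because $F^*\mapsto\bar F$ is a linear isometry for each $B$. For the inequality, note that the conditional entropy and the error of a message are both averages over $B$. By Carath\'eodory's theorem we can keep both averages while making $B$ take at most three values. We then include $B$ in the message.

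Now bound the first $O(\log T)$ terms of the sum by $1$, the next $T$ terms by Lemma \ref{lem:reduce}(2) with $b=4T2^c+2$, and the rest by Lemma \ref{lem:reduce}(1). This gives
\begin{align}\label{eq:chain}
\sum_{a\ge0}\Delta_{F|W}(2^a\lambda_N)\le\sum_{c=0}^{T-1}\Delta_{\bar F|W,B}(4T2^c)+C(\rho+\log T).
\end{align}

The source $\bar F(\cdot,\mathsf y)$, with side information $(W,B,\mathsf y)$, lies in $\cS(k/2)$. The first condition in \eqref{eq:class} holds because each coordinate lies in $B$ with probability $1/2$. For the second, the squared coefficient of $\bar F(\cdot,\mathsf y)$ at $S$ has mean $\sum_{S':S'\cap B=S}\hat F^*(S')^2$ over $\mathsf y$, and
\[
\E_B(1+2/k)^{|S'\cap B|}=(1+1/k)^{|S'|}.
\]
The same holds for $\bar F(\mathsf x,\cdot)$. So when Lemma \ref{lem:product} is applied to \eqref{eq:chain}, each of the two resulting sums is at most $\Phi(k/2)+\lceil\log_2\lambda_\nu\rceil$. Since $\log T\lesssim\rho+\log k$, this proves \eqref{eq:rec}. Dividing \eqref{eq:rec} by $k$ and summing over powers of two gives
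\begin{align}\label{eq:Phi}
\Phi(k)\le C\rho k\qquad\text{whenever $k$ is a power of two.}
\end{align}

Let $\cF$ be as in the proposition, and let $k'$ be the least power of two with $k'\ge16k/\delta^2$. Let $T_z$ be the noise operator, which multiplies $\hat f(S)$ by $z^{|S|}$, with $z=(1+1/k')^{-1/2}$. It increases neither $\|f\|_\infty$ nor $I_1(f)$, and
\[
\|f-T_zf\|_2^2\le(1-z)I_2(f)\le\delta^2/16 .
\]
Hence $T_z\cF$ is $\delta/2$-separated. A uniform element $F$ of $T_z\cF$, with constant $W$, lies in $\cS(k')$.

By \eqref{eq:Phi} and monotonicity, $\Delta_{F|W}(2^a\lambda_N)<\delta^2/32$ for some $a\le C_\delta\rho k$. By Markov's inequality, a message of entropy at most $2^a\lambda_N$ then identifies $F$ with probability at least $1/2$. Fano's inequality gives $\frac12\log|\cF|\le2^a\lambda_N+\log2$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:product}}

The proof combines correlation rounding \cite{brs} with Hirschman's device of differentiating an interpolation inequality \cite{hirschman}.

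For each term on the right, choose a message that is optimal to within $1/T$. Generate these messages for every $y$ and every $x$ on one finite probability space $\Omega$ carrying $(F,W)$. Append to each message those of lower index. We obtain nested row messages $M_a^y$ and nested column messages $K_b^x$, for $0\le a,b<T$, with
\[
\E_yH(M_a^y\mid W)\le2^{a+1},\qquad\E_xH(K_b^x\mid W)\le2^{b+1}.
\]

For a partition $G$ of $\Omega$, put
\[
\Theta(G)=\sum_{b<T}2^{-b}\,\E_xH(K_b^x\mid G,W)\in[0,2T].
\]
Let $G_{-1}$ be trivial. For $0\le c<T$, let $G_c$ minimize $2^{-c}H(G\mid W)+\Theta(G)$ among the refinements of $G_{c-1}$. Comparison with $G_{c-1}$ gives $H(G_c\mid W)\le H(G_{c-1}\mid W)+2T2^c$, and so $H(G_c\mid W)\le4T2^c$. Comparison with $(G_c,M_a^y)$ gives
\[
2^{-b}\,\E_xI(M_a^y;K_b^x\mid G_c,W)\le2^{-c}H(M_a^y\mid W).
\]
Averaging over $y$,
\begin{align}\label{eq:mi}
\E_{x,y}I(M_a^y;K_b^x\mid G_c,W)\le2^{a+b-c+1}.
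\end{align}

Consider the $L^2$ space of functions of a point of $\Omega$ and of $(x,y)$. Let $\sP_a$, $\sQ_b$, and $\sR_c$ act, for each $(x,y)$, as conditional expectation given $(M_a^y,W)$, $(K_b^x,W)$, and $(G_c,W)$, respectively. These are three increasing families of orthogonal projections. Extend each family by zero at index $-1$ and by the identity at index $T$. Write $\dd\sP_a=\sP_a-\sP_{a-1}$, and similarly for the other two families.

For fixed $(x,y)$ and $a,b<T$, the variables $\dd\sP_aF$ and $\dd\sQ_bF$ are bounded by $2$. They are functions of $(M_a^y,W)$ and of $(K_b^x,W)$, respectively. The inner product $\langle\dd\sP_aF,(I-\sR_c)\dd\sQ_bF\rangle$ is their average conditional covariance given $(G_c,W)$, and it vanishes for $c=T$. By Pinsker's inequality and \eqref{eq:mi}, it is at most $8\cdot2^{(a+b-c)/2}$ in absolute value. Consequently
\[
\gamma_{abc}:=\langle\dd\sP_aF,\dd\sR_c\,\dd\sQ_bF\rangle\quad\text{satisfies}\quad|\gamma_{abc}|\le20\cdot2^{(a+b-c)/2}\qquad(0\le a,b,c\le T).
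\]
Indeed, if $c>a+b$ then $a,b<T$, and we write $\dd\sR_c=(I-\sR_{c-1})-(I-\sR_c)$. Otherwise we use $|\gamma_{abc}|\le1$.

Put $\zeta(z)=\sum_{a,b,c}2^{z(c-a-b)/2}\gamma_{abc}$ and $v=\zeta(0)=\|F\|^2$. We may assume $0<v\le1$. On $\Re z=1$ we have $|\zeta|\le\Gamma:=20(T+1)^3$. On $\Re z=0$, the number $\zeta(z)$ is the pairing of $F$ with its image under a product of three unitary operators, so $|\zeta|\le v$. The three lines theorem gives $\zeta(t)\le v^{1-t}\Gamma^t$ on $[0,1]$, with equality at $0$. Hence $\zeta'(0)\le v\log(\Gamma/v)\le C\log T$. On the other hand,
\[
\frac{2\zeta'(0)}{\log2}=\sum_cc\|\dd\sR_cF\|^2-\sum_aa\|\dd\sP_aF\|^2-\sum_bb\|\dd\sQ_bF\|^2 .
\]
The first sum equals $\sum_{c<T}\|F-\sR_cF\|^2$, which is at least the left side of the lemma. In the same way, each of the other two sums exceeds the corresponding sum in the lemma by at most $1$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:reduce}}

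We start with Friedgut's argument \cite{friedgut}. For an integer $t\ge k$, let $J$ be the set of the $\nu=\min\{N,\lceil R^32^{12t}\rceil\}$ coordinates with the largest values of $\|D_iF\|_1$. The hypercontractive inequality \cite[Chapter 9]{od} states that $\sum_S3^{-|S|}\hat f(S)^2\le\|f\|_{4/3}^2$. Since $|D_iF|\le1$, it gives
\[
\sum_{|S|\le t,\ S\not\subseteq J}\hat F(S)^2\le3^t\sum_{i\notin J}\|D_iF\|_1^{3/2}\le3^tI_1(F)^{3/2}\nu^{-1/2}.
\]
The left side is also at most $1$, so it is at most $3^tI_1(F)\nu^{-1/3}$. It vanishes if $\nu=N$. Together with \eqref{eq:class}, this yields
\begin{align}\label{eq:friedgut}
\E\sum_{|S|\le t,\ S\not\subseteq J}\hat F(S)^2\le3^tk2^{-4t}\le2^{-t},\qquad\E\sum_{|S|>t}\hat F(S)^2\le2^{-t/k}.
\end{align}

\emph{Part (1).} Send $J$ and the at most $(\nu+1)^t$ coefficients with $S\subseteq J$ and $|S|\le t$, rounded to multiples of $(2\nu+2)^{-t}$. Since $\log_2(\nu+1)\le15\rho t$, this message has entropy at most $2^{C_0\rho t^2}\lambda_N$. Its error is at most $3\cdot2^{-t/k}$. The sum in (1) is therefore at most $C\rho\sum_{t\ge k^2}t2^{-t/k}\lesssim\rho$.

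\emph{Part (2).} Take $t=2k\lceil\log_2T\rceil$. Then $2^{-t/k}\le T^{-2}$ and $\rho t\le T^2$, so $\lambda_\nu\le CT^2$. Write $J=\{j_1,\dots,j_\nu\}$, and let $\xi_1,\dots,\xi_\nu$ be uniform signs independent of $(F,W)$. Define $F^*(z)=(E_JF)(x)$, where $x_{j_l}=\xi_lz_l$. Then $(F^*,W)\in\cS(k)$. The random signs will force a short description of $F^*$ to involve few coordinates.

Let $M$ be a message for $F^*$ with $H(M\mid W)\le b$. Put
\[
\tilde F=\E[F^*\mid M,W],\qquad\beta_S=\E\Big[\prod_{l\in S}\xi_l\ \Big|\ M,W,F\Big].
\]
Let $U$ be the union of the sets $S$ with $|S|\le t$ and $|\beta_S|\ge1/T$. We bound $|U|$ as in the entropic proof of Chang's inequality \cite{imr}. Among these sets choose a basis over $\mathbb F_2$, of size $e$ say. Its union is $U$, so $|U|\le te$. Under the uniform law the $e$ corresponding products of signs are independent and uniform. By superadditivity and Pinsker's inequality, the conditional law of $\xi$ has relative entropy at least $e/(2T^2)$. The mean of this relative entropy is $I(\xi;M\mid W,F)\le b$. Thus $\E|U|\le2tT^2b$.

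The coefficients of $\E[F^*\mid M,W,F]$ are those of $E_JF$ multiplied by $\beta_S$. So \eqref{eq:friedgut} gives
\[
\E\big\|(I-E_U)\E[F^*\mid M,W,F]\big\|_2^2\le2T^{-2}.
\]
Expanding the square shows that
\[
\|F^*-E_U\tilde F\|_2^2\le\|F^*-\tilde F\|_2^2+2\langle(I-E_U)F^*,\tilde F\rangle .
\]
Both $U$ and $\tilde F$ are determined by $(M,W,F)$. Hence the last term has mean at most $3/T$.

Now send $M$ together with the list $(l,j_l,\xi_l)_{l\in U}$. A prefix code shows that the list has entropy at most $(\E|U|+1)\log(2N^2+1)$. The whole message therefore has conditional entropy at most $CT^4b\lambda_N$. From it the decoder can write $E_U\tilde F$ in the original variables. The remaining part $F-E_JF$ is orthogonal to all functions of $x_J$, and by \eqref{eq:friedgut} it adds at most $2T^{-2}$ to the error. \hfill$\Box$

\section{Proof of Theorem \ref{thm:entropy}}\label{app:entropy}

We first extend Proposition \ref{prop:cube} to vector-valued functions of small norm.

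\begin{lemma}\label{lem:vector}
Let $k,R\ge1$ and $\delta\in(0,1)$, and let $1/\mu$ be a positive integer. Consider the functions $u:\{\pm1\}^N\to\R^p$ with
\[
|u|\le1,\qquad\|u\|_2^2\le\mu,\qquad I_2(u)\le k\mu,\qquad I_1(u)\le Rk\mu .
\]
They can be partitioned into at most $\exp\{p\mu^{-1}(2R)^{C_\delta k}\lambda_N\}$ cells of squared $L^2$ diameter at most $64\delta\mu$.
\end{lemma}

\begin{proof}
For $1\le j\le1/\mu$, let $\sigma_j\in\{\pm1\}^p$ and $\xi_j\in\{\pm1\}^N$ be independent and uniform. Put $f(x)=\sum_j\sigma_j^\top u(x\xi_j)$, where the product $x\xi_j$ is coordinatewise. Then
\[
\E I_1(f)\le Rk,\qquad\E I_2(f)\le k,\qquad\E f(x)^4\le3\,\E\Big(\sum_j|u(x\xi_j)|^2\Big)^2\le6 .
\]
Fix $A>1$ and a $A^{-2}$-net $\cN_0\subseteq\cB(k,R)$ from Proposition \ref{prop:cube}. With probability at least $1-2/A$, the truncation of $f/A$ to $[-1,1]$ lies in $\cB(k,R)$. In that case let $\tilde f$ be $A$ times its nearest point in $\cN_0$, and otherwise let $\tilde f=0$. Then
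\[
\E\|f-\tilde f\|_2^2\le14A^{-2}+\sqrt{12/A}\le\delta
\]
for a suitable $A$ depending only on $\delta$.

For each $j$ we have $u(x)=\E[\sigma_jf(x\xi_j)]$. Put $Z(x)=\mu\sum_j\sigma_j\tilde f(x\xi_j)$. Jensen's inequality, translation invariance, and Bessel's inequality for the entries of the $\sigma_j$ give
\[
\|u-\E Z\|_2^2\le\mu\,\E_\xi\sum_j\big\|\E_\sigma[\sigma_j(f-\tilde f)]\big\|_2^2\le\delta\mu .
\]
Also $|Z|^2\le pA^2$. As in Maurey's empirical method, average $n_1=\lceil pA^2/(\delta\mu)\rceil$ independent copies of $Z$. This average has mean squared error at most $2\delta\mu$, so it is within $2\sqrt{\delta\mu}$ of $u$ with probability at least $1/2$.

Take a finite family of such functions $u$, with pairwise distances greater than $4\sqrt{\delta\mu}$. Some realization of all the signs succeeds for at least half of them. Once the signs are fixed, the average is determined by $n_1$ elements of $\cN_0\cup\{0\}$. Hence the family has at most $2(|\cN_0|+1)^{n_1}$ members. Assigning each $u$ to the nearest member of a maximal such family gives the partition.
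\end{proof}

We also need two bounds on derivatives. For $g\in\cG_{d,p}$, at almost every point, $|\sum_jv_j\partial_jg|\le\|v\|_\infty$ for all $v$. This implies
\begin{align}\label{eq:grad}
\sum_j|\partial_jg|^2\le1,\qquad\sum_j|\partial_jg|\le2\sqrt p .
\end{align}
For the first bound, take $v$ to be a vector of random signs. For the second, average the inequality $\sum_j|w^\top\partial_jg|\le|w|$ over a standard Gaussian $w\in\R^p$.

\subsection{Proof of Part (1)}

If $\vep\sqrt p\le1$, the second choice of $\Psi$ is at least a constant times the first. So for the second choice we may assume $\vep\sqrt p>1$. In all cases $q/\vep+\log p\lesssim\Psi$.

Fix $\varrho\in[\vep,1]$ and $g_0\in\cG_{d,p}$, and let
\[
\mathcal H=\{g-g_0:\ g\in\cG_{d,p},\ \|g-g_0\|_q\le\varrho\}.
\]
We will cover $g_0+\mathcal H$ by $\exp\{e^{C\Psi}\log(2d)\}$ balls of radius $(1-1/400)^{1/q}\varrho$ with centers in $\cG_{d,p}$. Starting from $g_0=0$ and $\varrho=1$, and repeating this at most $\lceil400q\log(1/\vep)\rceil$ times, proves part (1).

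\emph{Step 1: level sets.} Let $s_i=\varrho e^{(i-5)/q}$, and let $i$ range over the nonnegative integers with $s_i\le2$. There are $O(q/\vep)$ of them, and $s_{-1}\gtrsim\vep$. Let $\chi_i$ vanish on $[0,s_{i-1}]$, equal $1$ on $[s_i,\infty)$, and be linear in between. For $y\in\R^p$ put $U_i(y)=\chi_i(|y|)\,y/|y|$, with $U_i(0)=0$.

For $f\in\mathcal H$, let $A_i=\{|f|>s_{i-1}\}$. Let $\mu_i\le1$ be the least integer power of two that is at least $\max\{{\rm vol}(A_i),e^{-2i}\}$. Summing geometric series gives
\begin{align}\label{eq:levels}
\sum_is_{i+1}^q\mu_i\le C\varrho^q .
\end{align}

Almost everywhere $|\partial_jU_i(f)|\le a_j+b_j$, where
\[
a_j=\frac{Cq}\vep\,\big|\partial_j|f|\big|\,\mathbf 1_{A_i},\qquad b_j=\frac C\vep\,|\partial_jf|\,\mathbf 1_{A_i}.
\]
The scalar function $|f|$ is $2$-Lipschitz, so $\sum_j|\partial_j|f||\le2$. With \eqref{eq:grad} we obtain
\[
\sum_j\int a_j\lesssim\frac{q\mu_i}\vep,\qquad\sum_j\int b_j\lesssim\frac{\sqrt p\,\mu_i}\vep,\qquad\sum_j\int b_j^2\lesssim\frac{\mu_i}{\vep^2}.
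\]

\emph{Step 2: binary digits.} As in \cite{bkkkl}, regard the binary digits of the $x_j$ as separate variables. Flipping digit $l$ of $x_j$ moves $x$ along a segment of length $2^{-l}$. Let $\bar a$ and $\bar b$ be the integrals of $a_j$ and $b_j$ along this segment. The increment of $U_i(f)$ has norm at most $\min\{2,\bar a+\bar b\}$, so its square is at most $4\bar a+2\bar b^2$. For uniform $x$,
\[
\E\bar a\le2^{1-l}\int a_j,\qquad\E\bar b\le2^{1-l}\int b_j,\qquad\E\bar b^2\le2^{1-l}\int b_j^2 .
\]
Let $u_i$ be the conditional expectation of $U_i(f)$ given the first $l_0$ digits of each coordinate. It is a function on $\{\pm1\}^{dl_0}$. Summing over $j$ and $l$, and using Jensen's inequality,
\[
\|u_i\|_2^2\le\mu_i,\qquad I_1(u_i)\lesssim\mu_i\frac{q+\sqrt p}\vep,\qquad I_2(u_i)\lesssim\mu_i\Big(\frac q\vep+\frac1{\vep^2}\Big).
\]
Also $I_2(u_i)\le I_1(u_i)$, because $|u_i|\le1$.

Let $\delta$ be a small universal constant, fixed below. The function $U_i(f)$ is $O(q/\vep)$-Lipschitz, and $\log(1/\mu_i)\lesssim q/\vep$. So some $l_0\lesssim q/\vep$ ensures $|u_i-U_i(f)|\le\sqrt{\delta\mu_i}$ for all $i$ and $f$.

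For the first choice of $\Psi$, apply Lemma \ref{lem:vector} with $k=C(q+\sqrt p)/\vep$ and $R=1$. For the second, apply it with $k=C/\vep^2$ and $R=\vep\sqrt p$. In both cases $k\log(2R)\lesssim\Psi$. Classify $f$ by the sequence $(\mu_i)$ and by the cells containing the $u_i$. This partitions $\mathcal H$ into at most $\exp\{e^{C\Psi}\log(2d)\}$ classes. For $f,f'$ in the same class,
\begin{align}\label{eq:cell}
\|U_i(f)-U_i(f')\|_2^2\le100\,\delta\mu_i\qquad\text{for all }i.
\end{align}

\emph{Step 3: shrinking the radius.} For $y,y'\in\R^p$ of norm at most $2$,
\begin{align}\label{eq:pointwise}
|y|^{q-2}y^\top y'\ge\tfrac14|y|^q-2s_0^q-5\sum_is_{i+1}^q|U_i(y)-U_i(y')|^2 .
\end{align}
This is clear if both norms are less than $s_0$. Otherwise choose $i$ with $s_i\le\max\{|y|,|y'|\}<s_{i+1}$, so that one of $U_i(y),U_i(y')$ is a unit vector. If they differ by more than $1/2$, the right side is at most $-s_{i+1}^q$. If not, then $|y|$ and $|y'|$ both exceed $s_{i-1}$, and the angle between $y$ and $y'$ is at most $\pi/6$. In that case $y^\top y'\ge e^{-2/q}\cos(\pi/6)|y|^2\ge|y|^2/4$. This proves \eqref{eq:pointwise}.

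Choose a representative $f'$ of each class, and let $f$ belong to that class. If $\|f\|_q^q\le\varrho^q/2$, the center $g_0$ serves for $g_0+f$. Otherwise, \eqref{eq:levels}, \eqref{eq:cell}, and \eqref{eq:pointwise} give
\[
\int|f|^{q-2}f^\top f'\ge\big(\tfrac18-2e^{-5}-C\delta\big)\varrho^q\ge\frac{\varrho^q}{10}
\]
for small enough $\delta$. The Hessian of $|y|^q$ has norm at most $q^2|y|^{q-2}$. With $\gamma=1/(20q)$, Taylor's formula and H\"older's inequality yield
\[
\|f-\gamma f'\|_q^q\le\varrho^q\Big(1-\frac{q\gamma}{10}+\frac{q^2\gamma^2(1+\gamma)^q}2\Big)\le\Big(1-\frac1{400}\Big)\varrho^q .
\]
The new center $g_0+\gamma f'$ lies in $\cG_{d,p}$ by convexity. \hfill$\Box$

\subsection{Proof of Part (2)}

We apply part (1) in a larger dimension. Write its bound as $B\log(2d)$, and fix an integer $D>2d^2$. For $\iota\in[D]^d$, the function $g_\iota(x)=g(x_{1,\iota_1},\dots,x_{d,\iota_d})$ lies in $\cG_{dD,p}$. That class has an $\vep$-net of size at most $D^{2B}$. So there is a family $\cF\subseteq[D]^d$ with $|\cF|\ge D^{d-2B}$ whose functions are within $2\vep$ of each other.

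Let $J\subseteq[d]$ be maximal such that some $\cF'\subseteq\cF$ with $|\cF'|\ge D^{-|J|/2}|\cF|$ has all its members agreeing on $J$. Since $|\cF'|\le D^{d-|J|}$, we get $|J|\le4B$. By maximality, for $j\notin J$, each value of $\iota_j$ occurs in less than a fraction $D^{-1/2}<1/d$ of $\cF'$. Hence there are $\iota,\iota'\in\cF'$ that agree exactly on $J$.

For independent uniform $X$ and $X'$, the difference $g(X)-g(X_J,X'_{J^c})$ therefore has $L^q$ norm at most $2\vep$. Averaging over $X'$ gives $\|g-E_Jg\|_q\le2\vep$. Enlarging $C_\star$ absorbs the factor $4$. \hfill$\Box$

\section{Proofs of the Upper Bounds}\label{app:upper}

From now on $L=\log n$. We begin with the approximation properties of $\Xi$. Write $\hat g(\xi)=\int g\phi_\xi$.

\begin{lemma}\label{lem:linear}
For $g\in\cG_{d,p}$,
\[
\sum_{\xi\notin\Xi}|\hat g(\xi)|^2\lesssim h^2\min\{1/\tau,\ p/\tau^2\}.
\]
If $\tau=d$, then $|\Xi|\le(7/h)^d$. If $h=1$, then $\log|\Xi|\lesssim\tau\log(2+d/\tau)$.
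\end{lemma}

\begin{proof}
By \eqref{eq:grad}, $\sum_\xi|\xi|^2|\hat g(\xi)|^2\le1$. Since $\omega(\xi)\le h^2|\xi|^2$, the bound $h^2/\tau$ follows.

For the other bound, let $f$ be one coordinate of $g$. Extend it evenly to the torus $(\R/2\mathbb Z)^d$ with its probability measure. Put
\[
W(z)=\sum_{\omega(\xi)\ge z}\hat f(\xi)^2,\qquad K=\sup_{z>0}z^2W(z).
\]
The number $K$ is finite because $\omega(\xi)\le h\sqrt d\,|\xi|$. We must show that $K\lesssim h^2$.

Let $Z$ have independent coordinates distributed as $(h/\pi)(\Gamma-\Gamma')$, where $\Gamma,\Gamma'$ are independent Gamma variables with shape $t$ and scale $1$. Then $\E|Z_j|\le ht$, and the operator $T_tf=\E f(\cdot+Z)$ multiplies $\hat f(\xi)$ by $e^{-t\omega(\xi)}$. The function $v=(I-T_t)^2f$ is $4$-Lipschitz. Using $(a-b)^2\le2\big|a|a|-b|b|\big|$, we get
\[
2\sum_\xi(1-e^{-t\omega(\xi)})^5\hat f(\xi)^2=\E\|v(\cdot+Z)-v\|_2^2\le4\sum_j\E|Z_j|\int|v||\partial_jv|\le16ht\|v\|_2 .
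\]
Moreover,
\[
\|v\|_2^2\le\sum_\xi\min\{1,t\omega(\xi)\}^4\hat f(\xi)^2=\int_0^{1/t}4t^4z^3W(z)\,\dd z\le2Kt^2 .
\]
Thus $W(1/t)\lesssim ht^2\sqrt K$ for every $t>0$. This says $K\lesssim h\sqrt K$, as required.

Finally, for $\beta\ge1$ we have $|\Xi|\le e^{\beta\tau}\big(\sum_{a\ge0}(1+h^2a^2)^{-\beta}\big)^d$. If $\tau=d$, take $\beta=1$ and bound the sum by $1+\pi/(2h)$. If $h=1$, take $\beta=\log_2(2+d/\tau)$ and bound the sum by $1+3\tau/d$.
\end{proof}

Suppose $\Lambda=1$. The bias of $\hat\theta_S^{\rm gr}$ is at most the tail in Lemma \ref{lem:linear}. The variance formula for $U$-statistics and $|Y|\le1$ give
\begin{align}\label{eq:var}
\Var(\hat\theta^{\rm gr})\le\frac{4\theta}n+\frac{4|\Xi|}{n^2}.
\end{align}
The same formula applies to the part of \eqref{eq:graph} indexed by the $\xi$ with a given support. These separate variance bounds sum to at most the right side of \eqref{eq:var}. There are at most $D_0=\min\{2^d,|\Xi|\}$ supports, so the Cauchy--Schwarz inequality gives
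\begin{align}\label{eq:sup}
\E\max_S|\hat\theta_S^{\rm gr}-\E\hat\theta_S^{\rm gr}|\le2\sqrt{D_0/n}+2\sqrt{D_0|\Xi|}\,/n .
\end{align}

\begin{lemma}\label{lem:dict}
Suppose that $e^{C_\star\Psi}\le n^{1/8}$ and $\Lambda\le e^q$. Then $|\hat S|\le n^{1/8}$ and, uniformly over $\cP(\Lambda)$,
\[
\E|\hat\theta^{\rm dic}-\theta|+\E(\theta-\theta_{\hat S})\lesssim\vep^2+n^{-3/16}.
\]
If $\Lambda=1$, the same bound holds for $\E\max_S|\hat\theta_S^{\rm dic}-\theta_S|$.
\end{lemma}

\begin{proof}
We have $\log|\cD|\le n^{1/8}(\log(2d)+1)\le3n^{5/8}$. The summands of $Q_n$ are bounded, so by Hoeffding's inequality $Z=\max_{\psi\in\cD}|Q_n(\psi)-\E Q_n(\psi)|$ satisfies $\E Z\lesssim n^{-3/16}$. For $\psi\in\cD_S$,
\begin{align}\label{eq:Q}
\E Q_n(\psi)=\theta_S+|\E Y|^2-\E\big|\E[Y\mid X_S]-\psi(X)\big|^2 .
\end{align}
Choose $f\in\cN$ within $\vep$ of $g$, and put $\psi_0=E_{J(f)}f$. Then $\|g-\psi_0\|_q\le3\vep$, and so
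\[
\E|g(X)-\psi_0(X)|^2\le\Lambda^{2/q}(3\vep)^2\le9e^2\vep^2 .
\]
Since $|\bar Y|^2$ estimates $|\E Y|^2$ with mean error $O(n^{-1/2})$, the bound for $\hat\theta^{\rm dic}$ follows from \eqref{eq:Q}. Also
\[
\theta-\theta_{\hat S}\le\int|g-\hat\psi|^2\,\dd P_X\le9e^2\vep^2+2Z .
\]
If $\Lambda=1$, then $\E[Y\mid X_S]=E_Sg$, and this is within $3\vep$ of $E_S\psi_0\in\cD_S$ for every $S$. This gives the last claim.
\end{proof}

\subsection{Upper Bounds in Theorems \ref{thm:est}, \ref{thm:test}, and \ref{thm:screen}}\label{sec:upper}

We have $|\hat\eta_S-\eta_S|\le4|\hat\theta_S-\theta_S|+4|\hat\sigma^2-\sigma^2|$, and the last term has mean $O(n^{-1/2})$. Also $\theta\le\eta\le4\theta$. So it suffices to work with the $\theta_S$.

\emph{Case 1: $d\le L/100$.} Use \eqref{eq:graph} with $\tau=d$ and $h=56\,n^{-2/(d+4)}\le1$. By Lemma \ref{lem:linear}, the bias is $O(h^2m/d^2)=O(r)$, and
\[
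\sqrt{D_0|\Xi|}\,/n\le(14/h)^{d/2}/n=2^{-d}n^{-4/(d+4)}\lesssim r .
\]
The term $\sqrt{D_0/n}$ is $O(n^{-1/2})$ if $d\le4$. If $d\ge5$, it is at most $n^{1/200-1/2}\lesssim n^{-4/9}/L^2\lesssim r$. With \eqref{eq:sup}, this proves the estimation bound.

For testing against $\eta>\rho$, reject when $\hat\theta^{\rm gr}>\rho/8$. By \eqref{eq:var} and $r\gtrsim1/n$, the variance is $O(r\theta+r^2)$. Chebyshev's inequality bounds both errors by $1/8$ when $\rho$ is a large multiple of $r$. Theorem \ref{thm:screen} does not involve this case.

\emph{Case 2: $d>L/100$.} Let $z=m/L$ and $\vep^2=A\log(1+z)/L$, for a large universal $A$. Then $r\asymp\min\{1,\vep^2\}\gtrsim L^{-2}$. We may assume $\vep\le1$, since otherwise trivial procedures suffice. As $\vep^2m\le Az^2$,
\begin{align}\label{eq:choice}
\vep^{-2}\log(1+\vep\sqrt m)\le\vep^{-2}\sqrt A\log(1+z)=L/\sqrt A .
\end{align}

If $p\le d$, then \eqref{eq:choice} allows us to apply Lemma \ref{lem:dict} with $q=2$. This gives the estimation and screening bounds.

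If $p>d$, use \eqref{eq:graph} with $h=1$ and $\tau=\vep^{-2}$. Here $z>1/100$, so $\vep^2d\ge1$ for large $A$. Lemma \ref{lem:linear} and \eqref{eq:choice} give $|\Xi|\le n^{1/4}$ and bias $O(\vep^2)$. The estimation bound follows from \eqref{eq:sup}. The screening bound is trivial here, because $p>d\ge n^{1/8}$ forces $r\asymp1$.

In both subcases $\E|\hat\eta-\eta|\lesssim r$. Thresholding $\hat\eta$ and applying Markov's inequality gives the test. \hfill$\Box$

\subsection{Upper Bounds in Theorem \ref{thm:dep}}

Take $q=2+\log\Lambda$ and $\vep=8C_\star(q+\sqrt p)/L$. If $\vep>1$, there is nothing to prove. Otherwise Lemma \ref{lem:dict} applies with the first choice of $\Psi$, and we threshold $\hat\eta$ to obtain the test. \hfill$\Box$

\section{Proofs of the Lower Bounds}\label{app:lower}

The usual construction places random signs on disjoint bumps, and it does not produce the factor $m$ in \eqref{eq:rate}. We use a vector-valued Gaussian field instead, and remove the small region where its derivative is large. Let $\Pi$ be the nearest point map onto the Euclidean unit ball.

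\begin{lemma}\label{lem:field}
Let $1\le a\le b$. Let $G:\R^b\to\R^a$ have independent coordinates, each a smooth centered Gaussian field with covariance $\E\cos\langle\xi,x-x'\rangle$. Suppose that the law of $\xi$ is invariant under sign changes of its coordinates, and that
\[
\E\xi_i^2\le\alpha^2/2,\qquad\E\xi_i^2\xi_j^2\le\alpha^4/4\quad(i\ne j),\qquad\E\xi_i^4\le\alpha^4b/4 .
\]
Put $\vep=\sqrt a/(\alpha b)$ and $\mathcal E=\{x:\sup_{\|v\|_\infty\le1}|DG(x)v|>11\alpha b\}$. Define
\[
\chi(x)=\min\{1,\ {\rm dist}_\infty(x,\mathcal E)/\vep\},\qquad g=\frac\vep{12}\,\chi\,\Pi(G/\sqrt a).
\]
Then $g$ is $1$-Lipschitz for the maximum norm, and $\P(\chi(x)<1)\le e^{-12b}$ for each $x$. With probability at least $0.99$, $\int_{[0,1]^b}|g|^2\ge c\vep^2$.
\end{lemma}

\begin{proof}
The function $g$ is continuous and vanishes where $\chi=0$. On $\{\chi>0\}$ its local Lipschitz constant is at most $(1+11\vep\alpha b/\sqrt a)/12=1$. This proves the first claim.

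Expanding the products shows that, for $\|v\|_\infty\le1$ and $y\in\R^b$,
\[
\E\langle\xi,y\rangle^2\le\alpha^2|y|^2,\qquad\E\langle\xi,v\rangle^2\langle\xi,y\rangle^2\le\alpha^4b|y|^2 .
\]
Consider the Gaussian process $w^\top DG(x)v$, indexed by $|w|\le1$, $\|v\|_\infty\le1$, and $\|x\|_\infty\le\vep$. Its variance is at most $\alpha^2b$. Its increments have standard deviation at most
\[
\alpha\sqrt b\,|w-w'|+\alpha|v-v'|+\alpha^2\sqrt b\,|x-x'| .
\]
By the Sudakov--Fernique inequality \cite[Chapter 2]{at}, its expected supremum is at most
\[
\sqrt3\,\big(\alpha\sqrt{ab}+\alpha b+\alpha^2b^{3/2}\vep\big)\le6\alpha b .
\]
By the Borell--TIS inequality \cite[Chapter 2]{at}, the supremum exceeds $11\alpha b$ with probability at most $e^{-25b/2}$. The second claim follows by stationarity.

Finally, $\P(|G(x)|\le c_0\sqrt a)\le10^{-3}$ for a small universal $c_0$. So the subset of $[0,1]^b$ where $|g|<c_0\vep/12$ has expected volume at most $0.002$. By Markov's inequality, this volume is at most $1/2$ with probability at least $0.99$.
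\end{proof}

\begin{proposition}\label{prop:prior}
There are a random law $P_g\in\cP(1)$, with regression function $g$ bounded by $1/2$, and a law $P_0\in\cP(1)$ under which $Y$ is symmetric and independent of $X$, such that
\[
\P(\|g\|_2^2\ge cr)\ge0.99\qquad\text{and}\qquad{\rm TV}(\E P_g^n,P_0^n)\le0.01 .
\]
\end{proposition}

\begin{proof}
In each case $g$ uses the first $b\le d$ covariates and the first $a\le p$ response coordinates. We use two kinds of noise.
\begin{itemize}
\item \emph{Additive noise} means $Y=g(X)\pm e_1/2$, with an independent uniform sign.
\item \emph{Discrete noise}, available when $|g|\le1/a$, means $\P(Y=\pm e_i\mid X)=(1\pm ag_i(X))/(2a)$ for $1\le i\le a$.
\end{itemize}
When $|g|\le1/2$, both give $\E[Y\mid X]=g(X)$, $|Y|\le1$, and $\sigma^2\ge1/4$.

\emph{Case 1: $m\ge100L$.} Put $a=b=\min\{m,n\}$ and $j=\lceil8L/\log(b/L)\rceil\le2L$. Let $\xi/(2\pi)$ be uniform on the vectors in $\{0,\pm1\}^b$ with exactly $j$ nonzero entries. The number of such vectors is
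\[
D=2^j\binom bj\ge(b/L)^j\ge n^8 .
\]
Lemma \ref{lem:field} applies with $\alpha^2=8\pi^2j/b$, and it gives $\vep^2=1/(8\pi^2j)\gtrsim r$. Use additive noise. Let $P_0$ have the response $(\vep/12)\Pi(G(0)/\sqrt a)\pm e_1/2$, independent of $X$.

Except with probability $ne^{-12b}$, we have $\chi(X_u)=1$ for all $u$. So it suffices to compare $(G(X_u))_u$ with independent standard Gaussian vectors. Given the design, each of the $a$ coordinates has a covariance matrix $K$ with unit diagonal. Orthogonality of characters gives $\E K_{uv}^2=1/D$ for $u\ne v$. When $\|K-I\|_F\le1/2$, the relative entropy between the two Gaussian laws is at most $a\|K-I\|_F^2/2$. Their total variation distance is therefore always at most $2\sqrt a\|K-I\|_F$. Its mean is at most $2n\sqrt{a/D}\le2n^{-5/2}$.

In the remaining cases $m<100L$. Put $b=\min\{d,\lceil L\rceil\}$ and $a=\min\{m,b\}$. Then
\begin{align}\label{eq:rsmall}
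r\lesssim n^{-4/(b+4)}a/b^2 .
\end{align}

\emph{Case 2: $m<100L$ and $b\ge20$.} Let $h=n^{-2/(b+4)}/60$. Fix a smooth function $\beta$ supported in $[-1/2,1/2]$ with $\int\beta^2=1$. Let each coordinate of $G$ be white noise convolved with $\prod_ih^{-1/2}\beta(x_i/h)$. The coordinates of $\xi$ are then independent and symmetric, with $\E\xi_i^4\lesssim h^{-4}$. So Lemma \ref{lem:field} applies with $\alpha=C/h$ for some $C\ge1$. We get $\vep\le h$ and, by \eqref{eq:rsmall}, $\vep^2\gtrsim r$.

The field $g$ is stationary and symmetric in law. The value $g(x)$ depends only on the white noise within distance $3h/2$ of $x$. Call two observations \emph{close} if their first $b$ coordinates are within $3h$ in the maximum norm. The number $N_2$ of close pairs satisfies
\begin{align}\label{eq:pairs}
\E N_2\le n^2(6h)^b\le10^{-b}h^{-4}.
\end{align}

If $h\ge1/b$, use additive noise, and let $P_0$ have the response $g(0)\pm e_1/2$, independent of $X$. By \eqref{eq:pairs}, $\P(N_2>0)\le10^{-b}b^4<0.01$. On a design with no close pair the $g(X_u)$ are independent, so the two conditional laws of the responses agree.

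If $h<1/b$, use discrete noise, and let $P_0$ correspond to $g=0$. The probability that two close pairs share a point is at most $n^3(6h)^{2b}\le n^{-1/3}$. On any other design, the conditional likelihood ratio is
\[
\E_g\prod_u\big(1+a\,g(X_u)^\top Y_u\big)=\prod_{\{u,v\}\text{ close}}\big(1+a^2\,Y_u^\top\E_g[g(X_u)g(X_v)^\top]Y_v\big).
\]
Under $P_0$ the factors are independent, have mean $1$, and differ from $1$ by at most $b^2h^2$. The logarithm of the second moment, and hence the relative entropy, is therefore at most $N_2b^4h^4$. By \eqref{eq:pairs} this has mean at most $10^{-b}b^4$. Pinsker's inequality completes this case.

\emph{Case 3: $m<100L$ and $b<20$.} Here $b=d$ is bounded, and Ingster's classical construction suffices. Split the cube into cells of side $h$, where $1/h$ is an integer. On each cell let $g(x)=\pm{\rm dist}_\infty(x,\text{boundary of the cell})\,e_1$, with independent uniform signs. Let $Y=\pm e_1$ have conditional mean $g$, and let $P_0$ correspond to $g=0$. Then $\|g\|_2^2\asymp h^2$. For an independent copy $g'$,
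\[
1+\chi^2(\E P_g^n,P_0^n)=\E(1+\langle g,g'\rangle)^n\le\E e^{n\langle g,g'\rangle}\le\exp(n^2h^{d+4}).
\]
Take $h$ comparable to a small multiple of $n^{-2/(d+4)}$.
\end{proof}

\subsection{Lower Bounds in Theorems \ref{thm:est}, \ref{thm:test}, and \ref{thm:screen}}\label{sec:lower}

Take the laws of Proposition \ref{prop:prior}. Under each of them, $|\bar Y-\E Y|\le10/\sqrt n$ with probability at least $0.99$. Comparing the mixture with $P_0^n$ shows that $|\int g|\le20/\sqrt n$ with prior probability at least $0.97$. So, with prior probability at least $0.96$,
\[
\eta\ge\theta\ge cr-400/n\ge cr/2 .
\]
For any test of $\eta=0$ against $\eta\ge cr/2$, the two worst-case errors therefore sum to at least $0.95$. This proves the lower bound in Theorem \ref{thm:test}. Thresholding an estimator shows that the estimation risk is also at least of order $r$.

For the term $n^{-1/2}$, let $Y=\pm e_1$ have conditional mean $t(X_1-\frac12)e_1$, so that $\eta=t^2/12$. The values $t=\frac12$ and $t=\frac12+c/\sqrt n$ give product laws with relative entropy $O(c^2)$. Le Cam's two point bound completes the proof of Theorem \ref{thm:est}.

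For screening we have $d\ge2n^{1/8}$. Apply Proposition \ref{prop:prior} to the first $\lfloor d/5\rfloor$ covariates, which changes $r$ only by a constant factor. Let $\mathsf i$ be uniform among the remaining coordinates. Multiply each response by a conditionally independent sign with mean $X_{\mathsf i}-\frac12$. The new regression function is $(x_{\mathsf i}-\frac12)g(x)$, and the new law lies in $\cP(1)$. It has $\theta=\|g\|_2^2/12$, and $\theta_S=0$ whenever $\mathsf i\notin S$.

This operation leaves $P_0$ unchanged. So, given $\mathsf i$, the law of the data is within $0.01$ of $P_0^n$. Under $P_0^n$, a rule with $|\hat S|\le d/2$ selects $\mathsf i$ with probability at most $5/8$. Hence $\eta-\eta_{\hat S}\ge cr/12$ with probability at least $3/8-0.02$. \hfill$\Box$

\subsection{Lower Bounds in Theorem \ref{thm:dep}}

The term $p/L^2$ follows from the inclusion $\cP(1)\subseteq\cP(\Lambda)$. For the other term we may assume $\log\Lambda\ge1$.

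Let $b=\lceil L\rceil$ and $\gamma=\min\{1/2,(\log\Lambda)/(2b)\}$. Take independent covariates, with the first $b$ uniform on $\bigcup_{i=0}^{19}[i/20,(i+1-\gamma)/20]$ and the others uniform on $[0,1]$. The density is at most $(1-\gamma)^{-b}\le e^{2\gamma b}\le\Lambda$. The support consists of $20^b$ cells at mutual distance at least $\gamma/20$.

Put $g=\pm(\gamma/40)e_1$ on the cells, with independent uniform signs. By McShane's theorem and truncation, $g$ extends to a member of $\cG_{d,p}$ bounded by $\gamma/40$. Let $Y=\pm e_1$ have conditional mean $g$. Except with probability $n^220^{-b}\le n^{-0.9}$, the observations lie in distinct cells. On that event the responses are independent uniform signs under the mixture.

Thus the conclusions of Proposition \ref{prop:prior} hold for this design, with $\E|g(X)|^2=(\gamma/40)^2$ in place of $\|g\|_2^2$. The arguments of Appendix \ref{sec:lower} apply with $r$ replaced by $\gamma^2$. \hfill$\Box$

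\section{Proof of Theorem \ref{thm:graph}}\label{app:graph}

For the upper bound, use \eqref{eq:graph} with $h=1$ and $\tau=L/(A\log(1+d/L))$. We may assume $\tau\ge1$. As in Case 2 of Appendix \ref{sec:upper}, $|\Xi|\le n^{1/4}$. Since $p=1$, Lemma \ref{lem:linear} bounds the bias by $C/\tau^2$. Now apply \eqref{eq:var} and Chebyshev's inequality.

For the lower bound we use a theorem of Diakonikolas, Kane, and Nelson \cite{dkn}. It gives a universal integer $k_0$ with the following property. For every real polynomial $V$ of degree at most two on $\{\pm1\}^n$, the probability of $\{V>0\}$ under any $k_0$-wise independent uniform law is within $0.1$ of its probability under the uniform law.

Put $C_1=2k_0+2$. If $d\le e^{2C_1}L$, the lower bound follows from Theorem \ref{thm:test}. Otherwise let $j=\lceil C_1L/\log(d/L)\rceil\le L$, so that $\binom dj\ge n^{C_1}$. For a uniform $j$-subset $S$ of $[d]$, let $Y=\pm1$ have conditional mean
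\[
g_S(x)=\frac1{2\pi j}\cos\Big(2\pi\sum_{i\in S}x_i\Big).
\]
These laws lie in $\cP(1)$ and have $\eta=1/(8\pi^2j^2)$, which is of the claimed order.

Let $\nu$ be the law of $(Y_1,\dots,Y_n)$ given the design, under the mixture over $S$. For nonempty $U\subseteq[n]$, put $\beta_U=\E_\nu\prod_{u\in U}Y_u$. The functions $g_S$ are orthogonal, so $\E\beta_U^2\le\binom dj^{-1}$. Hence
\[
\E\sum_{1\le|U|\le k_0}|\beta_U|\le2/n .
\]
Following \cite{agm}, for each such $U$ add to $\nu$ a mass $|\beta_U|$ spread uniformly on $\{y:\prod_{u\in U}y_u=-{\rm sgn}\,\beta_U\}$, and then normalize. The result is a $k_0$-wise independent uniform law within total variation $\sum_U|\beta_U|$ of $\nu$.

Given the design, the rejection region of a graph test is a disjoint union of two sets of the form $\{V>0\}$. Its probability under the mixture therefore exceeds its probability under independent uniform responses by at most $0.2+2/n$. The latter law satisfies $\eta=0$, so the two worst-case errors sum to more than $1/4$. \hfill$\Box$

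\end{document}
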